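# Signed Diverse Multiplex Networks Below the Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Pensky's signed diverse multiplex model, $L$ networks of density $\rho$ on the same $n$ nodes fall into groups, each with its own latent subspace. Existing efficient methods need $n\rho\sqrt L\gg1$, and low-degree lower bounds have suggested that this is the computational limit. We give a polynomial-time algorithm that clusters all layers correctly and estimates the embedding of every node as soon as $\rho\,n\min(n,L)\ge C\log(n+L)$. Up to the constant, this condition is necessary for any algorithm. The result holds for every latent distribution if the loading matrices are continuously distributed, and for arbitrary loading matrices if the latent distributions belong to a dense class. For $L=n$, it lowers the required density from $n^{-3/2}$ to $n^{-2}\log n$. We also prove that, in sign-symmetric networks, low-degree polynomials do fail when $n\rho\sqrt L\ll 1$. The algorithm passes this barrier because the model records signs without noise, which allows Gaussian elimination over $\mathbb F_2$.

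## I. Introduction

### A. The DIMPLE-SGRDPG network

A multiplex network is a collection of graphs, called layers, on a common set of nodes. Pensky [1] introduced a model for such networks in which edges carry signs, extending the binary model of [2]. It is known as the diverse multiplex signed generalized random dot product graph (**DIMPLE-SGRDPG**).

An unknown function $s:[L]\to[M]$ divides the layers into groups. In group $m$, node $i$ has a latent position $x_i^{(m)}\in\mathbb R^{K_m}$, and these positions are the rows of a matrix $X^{(m)}$. Layer $l$ has its own symmetric loading matrix $B^{(l)}$, and

$$P^{(l)}=\rho\,X^{(m)}B^{(l)}(X^{(m)})^\top,\qquad m=s(l),\quad 0<\rho\le1. \tag{1}$$

One observes a tensor $\mathbf A$ with symmetric layers $A^{(l)}$ that have zero diagonals. Independently over $i<j$ and $l$,

$$A^{(l)}(i,j)=\begin{cases}\operatorname{sign}P^{(l)}(i,j)&\text{with probability }|P^{(l)}(i,j)|,\\0&\text{otherwise.}\end{cases} \tag{2}$$

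The tasks are to recover $s$ and orthonormal bases $U^{(m)}$ of the column spaces of the $X^{(m)}$. We ask how sparse the network can be if both tasks are to be solved in polynomial time.

### B. Existing results and technical challenges

The algorithm of [1] embeds each layer separately and needs $n\rho\gg\log n$. Remark 2 of that paper explains why pooling layers with unrelated loadings is difficult. The tensor method of [3] succeeds in pooling them. It clusters perfectly when both $\rho n\min(n,L)$ and $n\rho\sqrt L$ exceed powers of $\log n$.

The quantity $n\rho\sqrt L$ also governs the bias-adjusted spectral method [4]. Lei, Zhang and Zhu [5] proved a matching low-degree lower bound for a multilayer block model, and this bound is the benchmark for optimality in [3]. Agterberg [6] found the same barrier for common subspaces under Gaussian noise. For $L=n$, it corresponds to the $n^{3/2}$ observations needed in noisy tensor completion [7]. Välimaa and Leskelä [8] ask which structural properties of a tensor model produce such gaps.

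Below the barrier, a typical node never has two edges in the same layer, so squaring the layers does not help. Summing them does not help either when the loadings have mean zero. We use instead two features of (2). The unsigned tensor $|\mathbf A|$ has marginals that cannot cancel, and the sign of an observed edge is never wrong.

Some ingredients are known. Informative low-order marginals make planted satisfiability easier [9]. Gaussian elimination solves parity systems that defeat sum-of-squares methods [10], and it recovers the signs in noiseless rank-one tensor completion [11]. Lattice reduction likewise overcomes low-degree bounds in degenerate Gaussian clustering [12].

Here, however, the layers have rank at least two, so their signs do not form a parity system. The magnitudes $|P^{(l)}(i,j)|$ are not observed, and layers from different groups are mixed. The difficulty is to extract from the data parity systems that determine the unknown signs and contain no false equation.

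### C. Our contributions

1. Under Assumptions A1–A3 below, a polynomial-time algorithm achieves perfect clustering and row-wise subspace recovery when
$$\rho\,n\min(n,L)\ge C_\rho\log(n+L). \tag{3}$$
This goes below the barrier whenever $\log^2n\ll L\ll n^2/\log^2n$ (Theorem 1).

2. Condition (3) is necessary up to a constant, whatever the running time (Theorem 2).

3. In sign-symmetric networks, polynomials of degree up to $(n^2L\rho^2)^{-1}$ estimate the subspaces no better than zero does (Theorem 3). The low-degree prediction for this model is therefore wrong by a polynomial factor.

### D. Notations and organization of the paper

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. The root mean square of the entries of a vector or matrix is $\|\cdot\|_{\rm av}$. The pseudoinverse of $G$ is $G^+$. The matrix $[Y]_r$ is a best rank-$r$ approximation of $Y$, with entries then clipped to $[0,1]$. "With high probability" (whp) means with probability tending to one as $n\to\infty$.

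Constants $c,C$ depend only on the fixed quantities in A1–A3. Constants $c_*,C_*$ may also depend on the tuning constants $\delta,\epsilon,r$. None of them depends on $C_\rho$.

Section II presents the assumptions and algorithms, and Section III the guarantees. The proofs are in the Appendix.

## II. Clustering and estimation techniques

### A. Network generation and assumptions

**A1.** The vectors $x_i^{(m)}\sim f_m$ are independent over $i$ and $m$. The numbers $M$ and $K_m\ge2$ and the laws $f_m$ are fixed. The support $\mathcal X_m$ of $f_m$ lies in the unit ball and spans $\mathbb R^{K_m}$.

**A2.** As $n\to\infty$, one has $L\to\infty$, and the proportion of layers in group $m$ tends to $\pi_m>0$. The loadings of group $m$ lie in the set $\mathcal B_m$ of symmetric matrices with singular values in $[c_B,1]$, where $c_B>0$.

By A1, the function
$$h_m(v)=\int|v^\top y|\,f_m(dy)$$
is a norm. We call $f_m$ *rigid* if $\mathcal X_m$ contains the unit sphere and the only linear maps preserving $h_m$ are $\pm I$.

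**A3.** At least one of the following holds.

- **(a)** For each $m$, the empirical law of $\{B^{(l)}:s(l)=m\}$ converges weakly to a law $\nu_m$ that has a density on the space of symmetric matrices.
- **(b)** Every $f_m$ is rigid.

Labels and loadings are treated as deterministic. We say that the network has *random layers* if the pairs $(s(l),B^{(l)})$ are i.i.d. and independent of the positions, with $\mathbb P(s(l)=m)=\pi_m$ and with loadings of group $m$ drawn from a law $\nu_m$ on $\mathcal B_m$. Then A2 holds almost surely, and so does A3(a) if the $\nu_m$ have densities.

Case (a) places no further condition on the positions. It covers all four families of latent distributions in [1], as well as block models and mixed membership models. Case (b) places no further condition on the loadings.

**Remark 1 (Rigid laws are dense).** Start from a law with a positive density on the unit ball. Its norm is differentiable away from the origin. Put $u_k=e_k$ for $k\le K$ and $u_{K+1}=(2,3,\dots,K+1)^\top$. Mix in atoms of arbitrarily small mass, so that the norm acquires a term $t\sum_k|u_k^\top v|$.

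The gradient now jumps by $2tu_k$ across $u_k^\perp$. If $G$ preserves the norm, $G^\top$ must therefore permute the vectors $\pm u_k$. The only linear relation among the $u_k$ has coefficients with distinct nonzero moduli, which forces $G=\pm I$. Hence every law on the ball is a weak limit of rigid laws. The construction can preserve symmetry about the origin.

### B. Disentangling the unsigned network

The *type* of node $i$ is $\xi_i=(x_i^{(1)},\dots,x_i^{(M)})$. It has law $f=\bigotimes_m f_m$ on $\mathcal X=\prod_m\mathcal X_m$. The type of layer $l$ is $z_l=(s(l),B^{(l)})$. For $\xi=(x^{(m)})_m$ and $\eta=(y^{(m)})_m$, put
$$|\xi-\eta|=\max_m\|x^{(m)}-y^{(m)}\|,\qquad {\rm dist}_\pm(\xi,\eta)=\max_m\min_\pm\|x^{(m)}\pm y^{(m)}\|.$$
For $z=(m,B)$ with $B\in\mathcal B_m$, and for a set $\Lambda$ of layers, define
$$p(\xi,\eta,z)=|(x^{(m)})^\top By^{(m)}|,\qquad d(\xi,z)=h_m(Bx^{(m)}),\qquad w_\Lambda(\xi,\eta)=\frac1{|\Lambda|}\sum_{l\in\Lambda}p(\xi,\eta,z_l).$$
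Thus $d$ is a normalized expected degree, and $w_\Lambda$ is the kernel of an aggregated graph. These functions take values in $[0,1]$ and are 1-Lipschitz in each of $\xi$, $\eta$ and $B$. Under A3(a), let $\nu$ be the limiting law of the $z_l$, and put $w(\xi,\eta)=\int p(\xi,\eta,z)\,\nu(dz)$.

**Lemma 1.** *Let A1 and A2 hold.*

*(a) Under A3(a), let $\xi,\xi'\in\mathcal X$ satisfy $d(\xi,\cdot)=d(\xi',\cdot)$ $\nu$-a.e. and $w(\xi,\cdot)=w(\xi',\cdot)$ $f$-a.e. Then ${\rm dist}_\pm(\xi,\xi')=0$.*

*(b) Under A3(b), let $z=(m,B)$ and $z'=(m',B')$ satisfy $d(\cdot,z)=d(\cdot,z')$ $f$-a.e. Then $m'=m$ and $B'=\pm B$.*

We use these facts to sort the nodes into cells whose members have nearly equal positions up to sign. Fix a partition of the nodes into three sets $S_1,S_2,S_3$ whose sizes differ by at most one. Assign each layer, independently and uniformly, to one of $\mathcal L_1,\mathcal L_2,\mathcal L_3$. For a node set $S$ and $\Lambda\subseteq\mathcal L_1$, define matrices indexed by $S\times\mathcal L_1$ and $S\times S$:
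$$Y_S(i,l)=\frac1{\rho|S|}\sum_{j\in S}|A^{(l)}(i,j)|,\qquad Y_{S,\Lambda}(i,j)=\frac1{\rho|\Lambda|}\sum_{l\in\Lambda}|A^{(l)}(i,j)|.$$
We denoise them by singular value truncation, as in [13], followed by a leave-one-out step in the spirit of [14].

**Algorithm 1: Construction of cells**

*Input:* $|\mathbf A|$; a set $S\in\{S_1,S_2\}$; $\rho,\epsilon,r$.

1. Let $v_l$ be the columns of $[Y_{S_3}]_r$. For $k\in\mathcal L_1$, put $\Lambda_k=\{l\in\mathcal L_1:\|v_l-v_k\|_{\rm av}\le\epsilon\}$. Let $\mathcal F$ consist of $\mathcal L_1$ and all $\Lambda_k$ with $|\Lambda_k|\ge L/r$.
2. For each $Y\in\{Y_S\}\cup\{Y_{S,\Lambda}:\Lambda\in\mathcal F\}$ and each $i\in S$, let $Y^{-i}$ be $Y$ recomputed after deleting all edges at $i$. Let $\widehat Y_i$ be the row of $[Y^{-i}]_r$ nearest to $Y(i,:)$.
3. Put $\widehat\Delta(i,j)=\max_Y\|\widehat Y_i-\widehat Y_j\|_{\rm av}$. Choose a maximal set of centers in $S$ at pairwise $\widehat\Delta$-distance greater than $6\epsilon$. Assign each node to its nearest center.
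4. Cut each resulting set into two halves.

*Output:* the halves, called *cells*. Their number is denoted by $N$.

### C. Recovering the signs

Suppose that $x_i^{(m)}\approx\sigma_ix$ on a cell $a$ and $x_j^{(m)}\approx\sigma_jy$ on a cell $b$, with unknown signs $\sigma_i,\sigma_j$. Take a layer of group $m$ in which $|x^\top B^{(l)}y|$ is not small. Every edge between $a$ and $b$ in this layer has sign exactly $\sigma_i\sigma_j\operatorname{sign}(x^\top B^{(l)}y)$.

Such layers must be selected before $s$ is known. We do this by comparing two cells whose types differ only in the $m$th component, since only layers of group $m$ can tell them apart. We do not know which cells these are, so we try all choices. Wrong choices only add columns to a dictionary of bounded size.

Write $A_S^{(l)}$ and $P_S^{(l)}$ for restrictions to $S\times S$, and $X_S^{(m)}$ for the rows in $S$.

**Algorithm 2: Parity systems and projection**

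*Input:* $\mathbf A$; the cells of $S$; $\rho,\delta$.

1. For $l\in\mathcal L_2$ and distinct cells $a,b$, compute
$$t_l(a,b)=\frac1{\rho|a||b|}\sum_{i\in a,\,j\in b}|A^{(l)}(i,j)|.$$
2. For all cells $a,b,a_1,a_2,a_3$ with $a\ne b$ and $a_3\notin\{a_1,a_2\}$, put
$$\Lambda=\{l\in\mathcal L_2:\ t_l(a,b)\ge7\delta,\ \ t_l(a_1,a_3)-t_l(a_2,a_3)\ge7\delta\}. \tag{4}$$
Apply Gaussian elimination over $\mathbb F_2$ to the following system in $\pm1$ unknowns:
$$\alpha_i\alpha_j\tau_l=A^{(l)}(i,j)\quad\text{for }i\in a,\ j\in b,\ l\in\Lambda\text{ with }A^{(l)}(i,j)\ne0. \tag{5}$$
If it is solvable, take one solution and append $(\alpha_i)_{i\in a}$, extended by zeros to $S$, as a column of a matrix $Z$.
3. Let $V$ consist of the left singular vectors of $Z$ with singular values at least $\delta\sqrt{n/N}$.

*Output:* $\widehat P_S^{(l)}=VV^\top A_S^{(l)}VV^\top$ for $l\in\mathcal L_3$.

### D. The between-layer clustering and the fitting of subspaces

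**Algorithm 3: Groups and subspaces**

*Input:* $\mathbf A$; $\rho,\delta,\epsilon,r$.

1. For $S=S_1$ and $S=S_2$, run Algorithms 1 and 2 with each cyclic shift of $(\mathcal L_1,\mathcal L_2,\mathcal L_3)$. This gives $\widehat P_S^{(l)}$ for every $l$.
2. Let $W_S^{(l)}$ consist of the singular vectors of $\widehat P_S^{(l)}$ with singular values above $\sqrt\delta\,n\rho$. Join $l$ and $l'$ if the projectors onto $W_{S_1}^{(l)}$ and $W_{S_1}^{(l')}$ are at spectral distance less than $1/2$. Let $\hat s$ label the connected components.
3. For each estimated group $m$, with first layer $l_0$, and for $k=1,2$, compute
$$G_k=\sum_{\hat s(l)=m}A^{(l)}(S_k^c,S_k)\,\widehat P_{S_k}^{(l)}\,W_{S_k}^{(l_0)}.$$
4. Let $\widehat X$ equal $G_1$ on the rows $S_2\cup S_3$, and $G_2(S_1,:)\,G_2(S_3,:)^+\,G_1(S_3,:)$ on the rows $S_1$.

*Output:* $\hat s$ and, for each group, an orthonormal basis $\widehat U^{(m)}$ of the column space of $\widehat X$.

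The procedure uses $O(nL)$ singular value decompositions and $O(N^5)$ linear systems, where $N=O(n)$ always and $N=O(1)$ whp. Its running time is therefore polynomial in $n+L$, with an absolute exponent. It does not take $M$, $K_m$, $f_m$ or $\nu_m$ as inputs.

## III. Theoretical analysis

### A. Error measures

We write $\hat s=s$ if the two partitions coincide, and then match the labels. With minima taken over orthogonal matrices $O$, define
$$R_F=\max_m\min_O\|\widehat U^{(m)}O-U^{(m)}\|_F,\qquad R_{2,\infty}=\max_m\min_O\|\widehat U^{(m)}O-U^{(m)}\|_{2,\infty}.$$
Typical rows of $U^{(m)}$ have length of order $n^{-1/2}$. Hence all nodes are embedded accurately when $\sqrt n\,R_{2,\infty}$ is small.

A statement holds *for admissible constants* if it holds for all sufficiently small $\delta$, then all sufficiently small $\epsilon$, then all sufficiently large $r$, and then all sufficiently large $C_\rho$. These choices do not depend on $n$, $L$ or $\rho$.

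### B. The accuracy of clustering and subspace fitting

In Lemmas 2–4 we assume A1–A3 and (3), and the conclusions hold whp for admissible constants. A cell *represents* $\xi\in\mathcal X$ if ${\rm dist}_\pm(\xi_i,\xi)\le\delta$ for every node $i$ in it.

**Lemma 2.** *Every cell has at least $c_*n$ nodes and represents some type. Every $\xi\in\mathcal X$ is represented by at least two cells.*

**Lemma 3.** *For each $m$, there is a matrix $\Gamma_m$ with $\|\Gamma_m\|\le\sqrt N$ and $\|X_S^{(m)}-Z\Gamma_m\|_{2,\infty}\le C\delta$.*

**Lemma 4.** *Simultaneously for all $l$,*
$$\|\widehat P_S^{(l)}-P_S^{(l)}\|\le C\delta n\rho,\qquad\|\widehat P_S^{(l)}\|_{2,\infty}\le C_*\sqrt n\,\rho.$$

**Theorem 1.** *Let A1–A3 and (3) hold. For admissible constants, whp, Algorithm 3 returns $\hat s=s$, and*
$$R_F\le\frac{C_*}{\sqrt{nL\rho}},\qquad\sqrt n\,R_{2,\infty}\le C_*\sqrt{\frac{\log n}{nL\rho}}. \tag{6}$$

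**Remark 2 (Comparison with earlier results).** For $L=n$, the number of edges needed in each layer is of larger order than $n\log n$ in [1], and is $\sqrt n$ up to logarithms in [3]. Theorem 1 needs $O(\log n)$.

The bounds (6) also improve those of [1] where both apply. For fixed $M$ and $K_m$, the Frobenius bound there is of order $\sqrt{\log n/(nL\rho)}+1/n$. The row-wise bound there carries a further factor $1+\sqrt{\log n}/(\rho\sqrt{nL})$.

### C. Optimality of the sparsity condition

**Theorem 2.** *Let A1 hold, let the layers be random with $L\to\infty$, and let $\rho\le1/2$. The following statements hold for all estimators.*

*(a) If $M\ge2$ and $n^2\rho\le\frac12\log L$, then $\mathbb P(\hat s=s)\to0$.*

*(b) If $nL\rho\le\frac14\log n$, then $\mathbb P(\sqrt n\,R_{2,\infty}\le c)\to0$ for some $c>0$.*

If $\rho n\min(n,L)\le\frac18\log(n+L)$, then one of these two sparsity conditions holds. Thus (3) is the threshold, up to a constant, for classifying every layer and embedding every node. We do not claim that it is necessary for clustering alone when $L\ll n$, or for embedding alone when $L\gg n$.

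### D. The failure of low-degree methods

We use the framework of low-degree estimation [15], with an enlarged class of estimators. An $n\times n$ matrix $F$ has *sign degree at most $D$* if its entries are polynomials of degree at most $D$ in the entries of $\mathbf A$. The coefficients may be arbitrary functions of $|\mathbf A|$ and of the true labels $s$.

**Theorem 3.** *Let A1 hold, let the layers be random, and let all $f_m$ and $\nu_m$ be invariant under multiplication by $-1$. If $Dn^2L\rho^2\le1$, then, for each $m$ and uniformly over $F$ of sign degree at most $D$,*
$$\mathbb E\,\|F-U^{(m)}(U^{(m)})^\top\|_F^2\ge K_m-o(1).$$

The estimator $F=0$ has risk at most $K_m$. The hypotheses of Theorems 1 and 3 hold together, for example, when positions are uniform on the sphere and loadings have independent centered uniform entries, conditioned to lie in $\mathcal B_m$. Apart from the conditioning, this is the first simulation design of [1]. In this example, with $L=n$ and $\rho=C_\rho\log(2n)/n^2$, Algorithm 3 is consistent, while all polynomials of degree $o(n/\log^2n)$ fail.

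**Remark 3 (The value of signs).** Simulations in [1] indicate that signs should be kept. In symmetric networks, Theorem 3 with $D=0$ shows that the subspaces cannot be estimated without signs at any density. With signs, Theorem 1 reaches the statistical limit.

Exactness of the signs appears to be essential. Suppose one is given noisy parities $\sigma_i\sigma_j\tau_l$ on a random set of triples of density $\rho$. Draw positions $\bar x_i$ and loadings $\bar B^{(l)}$. Keep each triple with probability $|\bar x_i^\top\bar B^{(l)}\bar x_j|$, and multiply its value by $\operatorname{sign}(\bar x_i^\top\bar B^{(l)}\bar x_j)$. The result follows (1)–(2) with independently flipped signs. An extension of Theorem 1 to a constant flipping rate would therefore solve sparse noisy parity in a range where it is believed to be hard.

**Remark 4 (Scope).** The hard instance of [5] has two positions and two loadings, and it violates A3. Under the conjecture used there, A3 cannot simply be dropped. Unlike [1] and [3], we keep $M$ and $K_m$ fixed. We also take $\rho$ as an input. The admissible constants depend on the model and can be very large, so Algorithm 3 establishes polynomial-time feasibility and is not proposed as a practical implementation.

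## Appendix. Proofs

In the proofs of Lemmas 2–5 and Theorem 1, we condition on the node types and on the split of the layers. By the law of large numbers and compactness, we may assume the following.

**(E1)** Averages over each $S_k$ of 1-Lipschitz functions $\mathcal X\to[-1,1]$ are uniformly within $o(1)$ of their $f$-integrals.

**(E2)** Each $\mathcal L_k$ contains $(\pi_m/3+o(1))L$ layers of group $m$. Under A3(a), the empirical law of its layer types converges to $\nu$.

Cover $\mathcal X$ by finitely many open balls of radius $\epsilon/8$ centered in $\mathcal X$. Each has positive mass, so (E1) gives $\gamma=\gamma(\epsilon)>0$ such that, for large $n$,
$$\#\{i\in S:|\xi_i-\xi|\le\epsilon/4\}\ge\gamma n\qquad\text{for all }\xi\in\mathcal X. \tag{7}$$
Put $\ell=\log(n+L)$. By (3), both $n^2\rho$ and $nL\rho$ are at least $C_\rho\ell$.

Each matrix $Y$ in Algorithm 1 has a *target* $T$ with rows $T(\xi_i)$. For $Y_S$ and $Y_{S_3}$, take $T(\xi)=(d(\xi,z_l))_{l\in\mathcal L_1}$. For $Y_{S,\Lambda}$, take $T(\xi)=(w_\Lambda(\xi,\xi_j))_{j\in S}$. The matrix $Y^{-i}$ has the same target as $Y$. Lemmas 5 and 6 are stated and proved in Part C.

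### A. Proofs of Lemmas 1–4

**Proof of Lemma 1.** (a) Fix $m$. Let $x,x'$ be the $m$th components of $\xi,\xi'$, and let $h=h_m$. We claim that, if $x'\ne\pm x$, then
$$|x'^\top Bx|>|x^\top Bx|\qquad\text{for }\nu_m\text{-a.e. }B. \tag{8}$$

We know that $h(Bx)=h(Bx')$ for $\nu_m$-a.e. $B$. Since $h$ is a norm and $B$ is invertible, $x'\ne\pm x$ forces $x$ and $x'$ to be linearly independent.

The maps $B\mapsto Bx$ and $B\mapsto Bx'$ are onto $\mathbb R^{K_m}$. By Rademacher's theorem, the gradients $g=\nabla h(Bx)$ and $g'=\nabla h(Bx')$ exist for Lebesgue-a.e. $B$. The gradient of a Lipschitz function vanishes a.e. on its zero set [16, Sec. 3.1]. Apply this to $B\mapsto h(Bx)-h(Bx')$ and differentiate in the direction $uu^\top$. Since $\nu_m$ has a density, for $\nu_m$-a.e. $B$,
$$(g^\top u)(x^\top u)=(g'^\top u)(x'^\top u)\qquad\text{for all }u.$$
On the hyperplane $x'^\top u=0$, the form $x^\top u$ is not identically zero, so $g^\top u$ vanishes there. Hence $g=\theta x'$ for some scalar $\theta$, and then $g'=\theta x$.

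Gradients of a norm satisfy $g^\top Bx=h(Bx)$ and $|g'^\top v|\le h(v)$ for all $v$. Therefore
$$|\theta|\,|x^\top Bx|=|g'^\top Bx|\le h(Bx)=\theta\,x'^\top Bx.$$
Here $\theta\ne0$ because $h(Bx)>0$, so $|x^\top Bx|\le|x'^\top Bx|$. Equality requires $(x'\pm x)^\top Bx=0$, which confines $B$ to two hyperplanes. This proves (8).

By continuity, $w(\xi',\cdot)=w(\xi,\cdot)$ on all of $\mathcal X$. Evaluating at $\xi$ gives
$$0=\sum_m\pi_m\int\Big(|(x'^{(m)})^\top Bx^{(m)}|-|(x^{(m)})^\top Bx^{(m)}|\Big)\,\nu_m(dB).$$
The $m$th term is zero if $x'^{(m)}=\pm x^{(m)}$, and is positive otherwise by (8). The assertion follows.

(b) By continuity, $h_m(Bx^{(m)})=h_{m'}(B'x^{(m')})$ on $\mathcal X$. If $m\ne m'$, both sides are constant, so $h_m(Bx)$ is proportional to $\|x\|$. Then $BOB^{-1}$ preserves $h_m$ for every orthogonal $O$, contradicting rigidity. Hence $m=m'$. By homogeneity, $B'B^{-1}$ preserves $h_m$, so $B'=\pm B$. ∎

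**Proof of Lemma 2.** Put $\Delta(\xi,\xi')=\max_T\|T(\xi)-T(\xi')\|_{\rm av}$, where $T$ ranges over the targets of the matrices in Step 2 of Algorithm 1. This is a pseudometric, and $\Delta(\xi,\xi')\le|\xi-\xi'|$. We first show that, whp,
$$\Delta(\xi,\xi')\le15\epsilon\ \Longrightarrow\ {\rm dist}_\pm(\xi,\xi')\le\delta\qquad\text{for all }\xi,\xi'\in\mathcal X. \tag{9}$$

*Case A3(a).* Since $\mathcal L_1\in\mathcal F$, (E1) and (E2) give, uniformly,
$$\Delta(\xi,\xi')\ge\max\big\{\|d(\xi,\cdot)-d(\xi',\cdot)\|_{L^2(\nu)},\ \|w(\xi,\cdot)-w(\xi',\cdot)\|_{L^2(f)}\big\}-o(1).$$
The maximum is continuous. By Lemma 1(a), it is positive on the compact set $\{{\rm dist}_\pm\ge\delta\}$. So (9) holds for small $\epsilon$.

*Case A3(b).* If $|x^\top By|=|x'^\top By|$ for all unit vectors $y$, then $x'=\pm x$. By compactness, there is $\zeta\in(0,1)$ such that, for all $m$, $B\in\mathcal B_m$ and $x,x'\in\mathcal X_m$,
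$$\big\|\,|x^\top B\,\cdot|-|x'^\top B\,\cdot|\,\big\|_{L^2(f_m)}\le6\zeta\ \Longrightarrow\ \min_\pm\|x\pm x'\|\le\delta. \tag{10}$$
By Lemma 1(b) and compactness, for sufficiently small $\epsilon\le\zeta/15$,
$$\|d(\cdot,z)-d(\cdot,z')\|_{L^2(f)}\le2\epsilon\ \Longrightarrow\ m=m'\ \text{ and }\ \min_\pm\|B\pm B'\|\le\zeta. \tag{11}$$

Fix $m$. By the pigeonhole principle, for some $\beta=\beta(\epsilon)>0$, the set $\mathcal L_1$ contains at least $2\beta L$ layers of group $m$ whose loadings are within $\epsilon/2$ of each other. Call a layer $l$ *accurate* if $v_l$ is within $\epsilon/4$ of its target column in $\|\cdot\|_{\rm av}$. By Lemma 5(i) with $t^2=\zeta\beta\epsilon^2/16$, at most $\zeta\beta L$ layers are inaccurate.

Choose an accurate $k$ among those $2\beta L$ layers. The set $\Lambda_k$ contains all the accurate ones among them. Thus $|\Lambda_k|\ge\beta L$, and $\Lambda_k\in\mathcal F$ once $r\ge1/\beta$.

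Every accurate $l\in\Lambda_k$ satisfies $\|d(\cdot,z_l)-d(\cdot,z_k)\|_{L^2(f)}\le3\epsilon/2+o(1)$, so (11) applies to it. Inaccurate layers form at most a fraction $\zeta$ of $\Lambda_k$. Hence $|w_{\Lambda_k}-p(\cdot,\cdot,z_k)|\le2\zeta$ everywhere. If $\Delta(\xi,\xi')\le15\epsilon$, then
$$\|p(\xi,\cdot,z_k)-p(\xi',\cdot,z_k)\|_{L^2(f)}\le4\zeta+15\epsilon+o(1)\le6\zeta.$$
Applying (10) for each $m$ proves (9).

*The cells.* By Lemma 5(ii), $|\widehat\Delta(i,j)-\Delta(\xi_i,\xi_j)|\le2\epsilon$ for all $i,j$. A node whose type is within $\epsilon/4$ of the type of a center has $\widehat\Delta$-distance less than $3\epsilon$ from that center, and so is assigned to it. By (7), each center receives at least $\gamma n$ nodes. Each cell therefore has at least $\gamma n/3$ nodes.

By maximality of the set of centers, two nodes $i,j$ with the same center satisfy $\widehat\Delta(i,j)\le12\epsilon$, and thus $\Delta(\xi_i,\xi_j)\le14\epsilon$. If $|\xi-\xi_j|\le\epsilon/4$, then (9) shows that both cells of this center represent $\xi$. One may take $\xi=\xi_j$, and by (7) a suitable $j$ exists for every $\xi\in\mathcal X$. ∎

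**Proof of Lemma 3.** Condition on cells that satisfy Lemma 2, so that $N\le C_*$. The cells are independent of the edges in $\mathcal L_2$.

If distinct cells $a,b$ represent $\xi,\eta$, then $|\mathbb E\,t_l(a,b)-p(\xi,\eta,z_l)|\le2\delta$. By Bernstein's inequality, outside an event of probability $2LN^2e^{-c_*n^2\rho}=o(1)$,
$$|t_l(a,b)-p(\xi,\eta,z_l)|\le3\delta \tag{12}$$
for all such $a,b,\xi,\eta$ and all $l\in\mathcal L_2$.

*Selecting one group.* Fix $m$. There exist $B^*\in\mathcal B_m$ and $u_1,u_2,u_3\in\mathcal X_m$ such that
$$|u_1^\top B^*u_3|-|u_2^\top B^*u_3|\ge c_0, \tag{13}$$
with $c_0>0$ independent of $\delta$, and such that
$$\Lambda_0=\{l\in\mathcal L_2:s(l)=m,\ \|B^{(l)}-B^*\|<\delta\}$$
has at least $c_*L$ elements. We check this in each case.

- Under A3(a), take linearly independent $u,u'\in\mathcal X_m$. Since $\nu_m$ has a density, some $B^*$ in its support satisfies $|u^\top B^*u|\ne|u'^\top B^*u|$. Put $u_3=u$, and let $u_1,u_2$ be $u,u'$ in the appropriate order. The size of $\Lambda_0$ follows from (E2).
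- Under A3(b), choose $B^*$ by the pigeonhole principle. Take unit vectors with $u_1$ parallel and $u_2$ orthogonal to $B^*u_3$. Then (13) holds with $c_0=c_B$.

Extend $u_1,u_2,u_3$ to types that agree in all components other than the $m$th. By Lemma 2, these types are represented by cells $a_1,a_2,a_3$ with $a_3\notin\{a_1,a_2\}$. By (12), $t_l(a_1,a_3)-t_l(a_2,a_3)\le6\delta$ whenever $s(l)\ne m$. For $l\in\Lambda_0$, this difference is at least $c_0-8\delta\ge7\delta$. So the second test in (4) rejects all other groups and accepts all of $\Lambda_0$.

*Orienting one cell.* We omit the superscript $m$ on positions. By A1 and A2, there is $\kappa>0$ such that $\max_{y\in\mathcal X_m}|x^\top By|\ge\kappa\|x\|$ for all $x$ and all $B\in\mathcal B_m$.

Let a cell $a$ represent a type with $m$th component $x$. If $\kappa\|x\|<11\delta$, then $\|x_i\|\le C\delta$ on $a$, and we approximate these rows by zero.

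Otherwise, choose $y\in\mathcal X_m$ with $|x^\top B^*y|\ge11\delta$. Choose a cell $b\ne a$ that represents a type with $m$th component $y$. Fix signs such that $\|x_i-\sigma_ix\|\le\delta$ on $a$ and $\|x_j-\sigma_jy\|\le\delta$ on $b$. Then
$$|x_i^\top Bx_j-\sigma_i\sigma_j\,x^\top By|\le2\delta\qquad(i\in a,\ j\in b,\ B\in\mathcal B_m). \tag{14}$$

Let $\Lambda$ be the set (4) for $(a,b,a_1,a_2,a_3)$. Every $l\in\Lambda$ belongs to group $m$ and, by (12), satisfies $|x^\top B^{(l)}y|\ge4\delta$. By (14) and (2), all equations in (5) are then satisfied by
$$\alpha=\sigma,\qquad\tau_l=\operatorname{sign}(x^\top B^{(l)}y).$$

For $l\in\Lambda_0$, we have $|x^\top B^{(l)}y|\ge10\delta$. Thus $t_l(a,b)\ge7\delta$, and $\Lambda_0\subseteq\Lambda$. By (14), each triple in $a\times b\times\Lambda_0$ is an edge with probability at least $8\delta\rho$. The sets $a,b,\Lambda_0$ do not depend on the edges in $\mathcal L_2$, so Lemma 6 applies to them.

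The coordinatewise product of two solutions of (5) solves the homogeneous system in Lemma 6. Hence, whp, every solution equals $\sigma$ or $-\sigma$ on $a$. The matrix $Z$ therefore has a column $\pm(\sigma_i)_{i\in a}$, and we set the corresponding row of $\Gamma_m$ to $\pm x^\top$ with the same sign.

Do this for each of the boundedly many cells, and set the other rows of $\Gamma_m$ to zero. At most $N$ rows are nonzero, and each has norm at most one. Both assertions follow. ∎

**Proof of Lemma 4.** Put $\Pi=VV^\top$. By the choice of $V$ and Lemma 3,
$$\|(I-\Pi)X_S^{(m)}\|\le\delta\sqrt{n/N}\,\|\Gamma_m\|+C\delta\sqrt n\le C\delta\sqrt n.$$
Hence $\|P_S^{(l)}-\Pi P_S^{(l)}\Pi\|\le C\delta n\rho$.

The matrix $Z$ has at most $N^5$ columns, with entries in $\{0,\pm1\}$. Its retained singular values are at least $\delta\sqrt{n/N}$, so
$$\|V\|_{2,\infty}\le N^3/(\delta\sqrt n)\le C_*/\sqrt n.$$

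For $l\in\mathcal L_3$, the matrix $A^{(l)}$ is independent of $V$. Each entry of $V^\top(A_S^{(l)}-\mathbb EA_S^{(l)})V$ is a sum of independent centered terms, bounded by $C_*/n$, with total variance at most $2\rho$. By Bernstein's inequality, its modulus exceeds $\delta n\rho/N^5$ with probability at most $2e^{-c_*n^2\rho}$.

A union bound over entries and layers shows that, whp, all these matrices have norm at most $\delta n\rho$. Since $\|\mathbb EA_S^{(l)}-P_S^{(l)}\|\le\rho$, the first assertion follows. The second follows from $\|\widehat P_S^{(l)}\|_{2,\infty}\le\|V\|_{2,\infty}\|\widehat P_S^{(l)}\|$. The three cyclic shifts cover all layers. ∎

### B. Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** *Clustering.* Let $\mu_m=\int x\,f_m(dx)$ and $\Sigma_m=\int xx^\top f_m(dx)$. By A1, $\Sigma_m$ is positive definite. By (E1) and A2, $P_S^{(l)}$ has rank $K_{s(l)}$, and its nonzero singular values are at least $cn\rho$.

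For small $\delta$, Lemma 4 and Weyl's inequality show that $W_S^{(l)}$ has exactly $K_{s(l)}$ columns. Its projector $\widehat\Pi$ satisfies $\|(I-\widehat\Pi)P_S^{(l)}\|\le2\|\widehat P_S^{(l)}-P_S^{(l)}\|$. Hence $\widehat\Pi$ is within $C\delta$ of the projector onto the columns of $X_S^{(s(l))}$.

Let $U_m=X_S^{(m)}\{(X_S^{(m)})^\top X_S^{(m)}\}^{-1/2}$. For $m\ne m'$, (E1) gives
$$U_m^\top U_{m'}\to\Sigma_m^{-1/2}\mu_m\mu_{m'}^\top\Sigma_{m'}^{-1/2}.$$
The limit has rank at most one, while $K_m\ge2$. So some unit vector in the range of $U_m$ is asymptotically orthogonal to the range of $U_{m'}$. The two projectors are therefore at distance $1-o(1)$, and $\hat s=s$ for small $\delta$.

*Subspaces.* Condition on all edges inside $S_1$, $S_2$ and $S_3$. These determine $\hat s$, $\widehat P$ and $W$, while edges between different $S_k$ remain independent.

Fix $m$ and $k$, and write $X=X^{(m)}$, $S=S_k$ and $W=W_S^{(l_0)}$. All sums over $l$ run over group $m$. We have
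$$\mathbb EG_k=X_{S^c}Q_k,\qquad Q_k=\rho\sum_lB^{(l)}X_S^\top\widehat P_S^{(l)}W.$$
By Lemma 4, the matrix $W^\top X_SQ_k=\sum_lW^\top P_S^{(l)}\widehat P_S^{(l)}W$ is within $C\delta Ln^2\rho^2$ of
$$\sum_lW^\top(P_S^{(l)})^2W\succeq cLn^2\rho^2I.$$
Since $\|X_S\|\le\sqrt n$, we get $\sigma_{\min}(Q_k)\ge cLn^{3/2}\rho^2$ for small $\delta$.

Thus $G_k=(X_{S^c}+E_k)Q_k$, where
$$E_k(i,:)=\sum_l\sum_{j\in S}(A^{(l)}-P^{(l)})(i,j)\,u_{jl},\qquad u_{jl}=\widehat P_S^{(l)}(j,:)\,WQ_k^{-1}.$$
Lemma 4 gives $\|u_{jl}\|\le C_*/(nL\rho)$. The rows of $E_k$ are independent, with second moments at most $C_*/(nL\rho)$ and fourth moments at most $C_*/(nL\rho)^2$. The inequalities of Bernstein and Chebyshev give, whp,
$$\|E_k\|_{2,\infty}\le C_*\sqrt{\frac{\log n}{nL\rho}},\qquad\|E_k\|_F\le\frac{C_*}{\sqrt{L\rho}}. \tag{15}$$

Write $\widehat X=(X+E)Q_1$. On the rows $S_2\cup S_3$, we have $E=E_1$. On $S_1$,
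$$E(S_1,:)=E_2(S_1,:)+\{X_{S_1}+E_2(S_1,:)\}H,$$
where
$$H=\{X_{S_3}+E_2(S_3,:)\}^+\{E_1(S_3,:)-E_2(S_3,:)\}.$$
Since $\sigma_{\min}(X_{S_3})\ge c\sqrt n$, (15) gives $\|H\|\le C_*/\sqrt{nL\rho}$. So $E$ also satisfies (15).

Up to orthogonal factors, $U^{(m)}=X(X^\top X)^{-1/2}$, and $\widehat U^{(m)}$ is the same expression with $X+E$ in place of $X$. After division by $n$, the two Gram matrices tend to $\Sigma_m$ and differ by at most $C_*/\sqrt{nL\rho}$. The inverse square root is Lipschitz near $\Sigma_m$, and (6) follows. ∎

**Proof of Theorem 2.** In each case we construct disjoint random sets $I_1,I_2$ with three properties:

- Their sizes tend to infinity in probability.
- Given $\mathbf A$, $I_1\cup I_2$ and $|I_1|$, the set $I_1$ is uniform among the subsets of $I_1\cup I_2$ of that size.
- A successful estimator, together with $I_1\cup I_2$, determines the partition $\{I_1,I_2\}$, outside an event of probability $o(1)$.

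The probability of success is then at most $2\,\mathbb E\binom{|I_1|+|I_2|}{|I_1|}^{-1}+o(1)\to0$.

(a) Let $I_k$ be the set of empty layers in group $k$. Given the positions, each layer belongs to $I_k$ independently, with probability at least $\pi_k(1-\rho)^{n^2/2}\ge\pi_kL^{-1/2}$. This gives the first property. The second follows from exchangeability of the layers, and the third is immediate.

(b) Fix $m$ and distinct $u_1,u_2\in\mathcal X_m$. Put $g=\|\Sigma_m^{-1/2}(u_1-u_2)\|$. Let $I_k$ consist of the nodes that are isolated in every layer and satisfy $\|\Sigma_m^{-1/2}(x_i^{(m)}-u_k)\|\le g/20$.

Given all node and layer types, each node is isolated with probability at least $(1-\rho)^{nL}\ge n^{-1/2}$. So the conditional mean of $|I_k|$ is at least $c\sqrt n$ whp. The probability that two given nodes are both isolated is at most $(1-\rho)^{-L}=1+o(1)$ times the product of their individual probabilities. Chebyshev's inequality gives the first property, and exchangeability of the nodes gives the second.

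Up to a rotation, the rows of $\sqrt n\,U^{(m)}$ are uniformly within $o(1)$ of $\Sigma_m^{-1/2}x_i^{(m)}$ whp. Suppose that $\sqrt n\,R_{2,\infty}\le g/20$. Then two rows of $\sqrt n\,\widehat U^{(m)}$ indexed by $I_1\cup I_2$ are closer than $g/2$ exactly when they lie in the same $I_k$. This is the third property. A union bound covers the finitely many matchings of labels. ∎

**Proof of Theorem 3.** By symmetry, we may write $x_i^{(m)}=\sigma_i^{(m)}\bar x_i^{(m)}$ and $B^{(l)}=\tau_l\bar B^{(l)}$, with independent uniform signs. Let $\mathcal G$ be generated by the barred variables, $s$ and $|\mathbf A|$. The signs are independent of $\mathcal G$.

An observed edge $(\{u,v\},l)$ has value $\sigma_u^{(s(l))}\sigma_v^{(s(l))}\tau_l$ times a $\mathcal G$-measurable sign. Given $\mathcal G$, each entry of $F$ is therefore a linear combination of products of these characters over sets of at most $D$ observed edges.

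The projector $\Pi=U^{(m)}(U^{(m)})^\top$ has entries $\sigma_i^{(m)}\sigma_j^{(m)}\bar\Pi(i,j)$, where $\bar\Pi$ is $\mathcal G$-measurable. Fix $i\ne j$. Call a set of edges a *witness* if every layer occurs in it an even number of times, and $i,j$ are its only nodes of odd degree.

Suppose the product of the characters over some set equals $\sigma_i^{(m)}\sigma_j^{(m)}$ identically. Then the edges of group $m$ in that set form a witness. If there is no observed witness of size at most $D$, orthogonality of characters therefore gives
$$\mathbb E\big[(F(i,j)-\Pi(i,j))^2\mid\mathcal G\big]\ge\bar\Pi(i,j)^2. \tag{16}$$

We count witnesses as one counts even covers in random formulas; compare [17]. A witness has an even size $2k$, and it can be listed as a sequence of ordered triples in $(2k)!\,2^{2k}$ ways. There are at most $(2k-1)!!\,L^k$ possible layer sequences. For the node sequence, choose one position for $i$ and one for $j$, and pair up the rest. This gives at most $4k\,(4k-1)!!\,n^{2k-1}$ sequences.

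Each edge is present with probability at most $\rho$. Also, $(4k-1)!!\le(2k)^{2k}$ and $k!\ge(k/e)^k$. Given all types, the expected number of observed witnesses of size at most $D$ is thus at most
$$\sum_{1\le k\le D/2}\frac{4k}n\cdot\frac{k^{2k}}{2^kk!}\,(n^2L\rho^2)^k\le\frac4n\sum_{k\ge1}k\Big(\frac e4\Big)^k<\frac{27}n.$$
Summing (16) over $i\ne j$ gives
$$\mathbb E\|F-\Pi\|_F^2\ge\Big(1-\frac{27}n\Big)\,\mathbb E\sum_{i\ne j}\bar\Pi(i,j)^2.$$
With high probability, $\bar\Pi$ has rank $K_m$ and diagonal entries at most $C/n$. The right-hand side is therefore $K_m-o(1)$. ∎

### C. Proofs of supplementary statements

**Lemma 5.** *Let A1, A2 and (3) hold.*

*(i) Fix $t>0$. If $r$ and then $C_\rho$ are large enough, then whp $\|[Y]_r-T\|_{\rm av}\le t$ for $Y=Y_{S_3}$ and for all matrices $Y^{-i}$ in Algorithm 1.*

*(ii) Fix $\epsilon>0$. If $r$ and then $C_\rho$ are large enough, then whp $\|\widehat Y_i-T(\xi_i)\|_{\rm av}\le\epsilon$ for all $i$ and $Y$ in Step 2 of Algorithm 1.*

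**Proof.** The family $\mathcal F$ depends only on edges inside $S_3$, so we may condition on it when studying matrices on $S$. We take $r\ge4$, so that all members of $\mathcal F$ have size at least $L/r$.

(i) We use the matrix Bernstein inequality [18]. Let $H_e$ be independent centered $q_1\times q_2$ matrices with $\|H_e\|\le b$, and let
$$v=\max\Big\{\Big\|\sum_e\mathbb EH_eH_e^\top\Big\|,\ \Big\|\sum_e\mathbb EH_e^\top H_e\Big\|\Big\}.$$
Then $\mathbb P(\|\sum_eH_e\|\ge u)\le(q_1+q_2)\exp\{-u^2/(2v+2bu/3)\}$.

Take one summand for each possible edge $(\{j,k\},l)$.

- In a degree matrix, the summand is a multiple of $(e_j+e_k)e_l^\top$. Here $b\le C/(n\rho)$ and $v\le C\max(n,L)/(n\rho)$.
- In an aggregated matrix, it is a multiple of $e_je_k^\top+e_ke_j^\top$. Here $b\le r/(L\rho)$ and $v\le rn/(L\rho)$.

In both cases, if $C_\rho\ge r$, condition (3) gives
$$\|Y-\mathbb EY\|\le C(\sqrt{v\ell}+b\ell)\le C\sqrt{r/C_\rho}\,\sqrt{q_1q_2}$$
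with probability at least $1-(n+L)^{-4}$. There are $O(nL)$ matrices, so this holds for all of them whp.

By (E1), the entries of $\mathbb EY-T$ are uniformly $o(1)$, except on the deleted row and, for aggregated matrices, on the deleted column and the diagonal. The exceptional entries are bounded by one. Hence $\|\mathbb EY-T\|_{\rm av}=o(1)$.

For large $r$, the set $\mathcal X$ has a $t/6$-net with at most $r$ points. Moving each row type to the net gives a matrix $T'$ of rank at most $r$ with $\|T-T'\|_{\rm av}\le t/6$. Let $Y_r$ be the best rank-$r$ approximation of $Y$. From $\|Y-Y_r\|_F\le\|Y-T'\|_F$ we get
$$\|Y_r-T'\|_F^2\le2\langle Y-T',Y_r-T'\rangle\le2\big(\sqrt{2r}\,\|Y-T\|+\|T-T'\|_F\big)\|Y_r-T'\|_F.$$
Clipping does not increase the distance to $T$. Therefore
$$\|[Y]_r-T\|_{\rm av}\le Cr/\sqrt{C_\rho}+t/2+o(1)\le t.$$

(ii) Apply (i) with $t^2=\gamma\epsilon^2/16$. By (7), at least $\gamma n$ nodes have types within $\epsilon/4$ of $\xi_i$. For one of them, the row of $[Y^{-i}]_r$ is within $\epsilon/4$ of its own target. This row $u^*$ satisfies $\|u^*-T(\xi_i)\|_{\rm av}\le\epsilon/2$.

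Every row $u$ of $[Y^{-i}]_r$ has entries in $[0,1]$ and is independent of $Y(i,:)$. The quantity $q_2^{-1}\langle Y(i,:)-\mathbb EY(i,:),u\rangle$ is a sum of centered edge indicators with weights in $[0,1]$, divided by $\rho|S||\Lambda|$. Here $\Lambda=\mathcal L_1$ for the degree matrix. The variance of the sum is at most $\rho|S||\Lambda|$, and $\rho|S||\Lambda|\ge cC_\rho\ell/r$.

Bernstein's inequality and a union bound over the $O(n^2L)$ choices of $(Y,i,u)$ give, whp,
$$q_2^{-1}|\langle Y(i,:)-T(\xi_i),u\rangle|\le C\sqrt{r/C_\rho}+o(1).$$
Since $\widehat Y_i$ is at least as close to $Y(i,:)$ as $u^*$ is,
$$\|\widehat Y_i-T(\xi_i)\|_{\rm av}^2\le\|u^*-T(\xi_i)\|_{\rm av}^2+\frac2{q_2}\langle Y(i,:)-T(\xi_i),\widehat Y_i-u^*\rangle\le\frac{\epsilon^2}4+C\sqrt{r/C_\rho}+o(1).$$
This is at most $\epsilon^2$ for large $C_\rho$. ∎

**Lemma 6.** *Let $a,b$ be disjoint sets of at least $c_*n$ nodes, and let $\Lambda_0$ be a set of at least $c_*L$ layers. Suppose that the triples in $a\times b\times\Lambda_0$ are edges independently, each with probability at least $c_*\rho$. If (3) holds with $C_\rho$ large enough, then whp every $\pm1$ solution of*
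$$\alpha_i\alpha_j\tau_l=1\quad\text{for all edges }(i,j,l)\in a\times b\times\Lambda_0$$
*has $\alpha$ constant on $a$.*

**Proof.** For each of the three vectors $\alpha|_a$, $\alpha|_b$ and $\tau$, count the entries that carry its less frequent sign. Let $k$ be the largest of the three counts. If $\alpha|_a$ is not constant, then $k\ge1$.

Consider the vector that attains $k$. For any values of the other two indices, at least $k$ values of its own index give $\alpha_i\alpha_j\tau_l=-1$. So at least $c_*kn\min(n,L)$ triples are violated. The probability that none of them is an edge is at most $e^{-c_*C_\rho k\ell}$.

There are at most $8(n+L)^{3k}$ assignments with a given $k$. The failure probability is therefore at most $8\sum_{k\ge1}(n+L)^{-(c_*C_\rho-3)k}=o(1)$. ∎

## References

[1] M. Pensky, "Signed diverse multiplex networks: clustering and inference," arXiv:2402.10242.

[2] M. Pensky and Y. Wang, "Clustering of diverse multiplex networks," *IEEE Trans. Netw. Sci. Eng.*, 2024.

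[3] M. Pensky, "Perfect clustering in extremely sparse multilayer networks with groupwise subspace structure," arXiv:2507.19423.

[4] J. Lei and K. Z. Lin, "Bias-adjusted spectral clustering in multi-layer stochastic block models," *J. Amer. Statist. Assoc.*, 2023.

[5] J. Lei, A. R. Zhang and Z. Zhu, "Computational and statistical thresholds in multi-layer stochastic block models," *Ann. Statist.*, 2024.

[6] J. Agterberg, "Statistically and computationally optimal estimation and inference of common subspaces," arXiv:2606.06483.

[7] B. Barak and A. Moitra, "Noisy tensor completion via the sum-of-squares hierarchy," *COLT*, 2016.

[8] I. Välimaa and L. Leskelä, "Consistent spectral clustering in sparse tensor block models," arXiv:2501.13820.

[9] V. Feldman, W. Perkins and S. Vempala, "On the complexity of random satisfiability problems with planted solutions," *SIAM J. Comput.*, 2018.

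[10] D. Grigoriev, "Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity," *Theoret. Comput. Sci.*, 2001.

[11] A. Gomez-Leos and O. López, "Simple and nearly-optimal sampling for rank-1 tensor completion via Gauss-Jordan," arXiv:2408.05431.

[12] I. Zadik, M. J. Song, A. S. Wein and J. Bruna, "Lattice-based methods surpass sum-of-squares in clustering," *COLT*, 2022.

[13] S. Chatterjee, "Matrix estimation by universal singular value thresholding," *Ann. Statist.*, 2015.

[14] C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou, "Achieving optimal misclassification proportion in stochastic block models," *J. Mach. Learn. Res.*, 2017.

[15] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022.

[16] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[17] U. Feige, J. H. Kim and E. Ofek, "Witnesses for non-satisfiability of dense random 3CNF formulas," *FOCS*, 2006.

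[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.
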